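# A topological lower bound on the number of residual directions for solving underdetermined nonlinear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free method DF-SAUNE of Echebest, Schuverdt and Vignau treats $m$ equations in $n$ unknowns by cycling through $\lceil n/m\rceil$ directions $E_j^TF(x)$. We ask how many fixed matrices $E_j$ are needed to halve the residual in a bounded number of iterations from all points near a compact regular solution manifold, when the line search tolerances are small relative to the initial merit value. Let $F$ be smooth, $m\ge2$ and $n-m\ge2$. If the manifold is not parallelizable, at least $n-m+1$ matrices are needed, even if they are tailored to $F$. DF-SAUNE can be given this property, by changing variables and recombining the equations, if and only if the Gauss map of the manifold is null-homotopic. When such reformulations are allowed and $n-m\ne3,7$, the least number of matrices that serves all systems is $n-m+1$ if $\binom n{m-1}$ is odd, and $n-m+2$ otherwise.

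**Mathematical subject classification:** Primary: 65H10; Secondary: 90C56, 57R25.

**Key words:** underdetermined nonlinear systems, spectral residual method, derivative-free line search, lower bound, parallelizable manifold.

## 1 Introduction

We study methods that use only values of $F$ to look for a solution of

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is of class $C^\infty$. Throughout, $m\ge2$ and $p=n-m\ge2$. We denote by $\Sigma$ a compact connected component of the solution set on which the Jacobian $J(x)$ has rank $m$. Thus $\Sigma$ is a closed manifold of dimension $p$.

Such systems describe feasible sets in nonlinear programming. The restoration phase of an optimization algorithm [15] must reduce $\|F\|$ by a fixed factor, starting from points that may lie anywhere near $\Sigma$. One would like the cost of this task to be uniformly bounded.

For square systems, the method DF-SANE [12] searches along the residual, with a line search that draws on [5] and [13]. In [4], Echebest, Schuverdt and Vignau extended it to (1). Their algorithm DF-SAUNE uses in turn the directions $E_j^TF(x)$, where each of $\lceil n/m\rceil$ matrices $E_j$ selects $m$ coordinates. They prove [4, Theorem 3.1] that the limit points of a certain subsequence satisfy

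$$\langle J(x)^TF(x),E_j^TF(x)\rangle=0\tag{2}$$

for some $j$. These points solve (1) if all the blocks $J(x)E_j^T$ are definite [4, Corollary 3.3]. The authors also report a failure, which they attribute to the way the last matrix is completed, and they suggest looking for a better strategy.

In the present paper we determine what can be gained from any choice of the matrices. We say that they have the *restoration property* if the residual is halved in a bounded number of iterations near $\Sigma$, for tolerances that are small relative to $\|F(x_0)\|^2$ (Definition 2.1). We prove the following results.

- If at most $n-m$ matrices have this property, then the Gauss map of $\Sigma$ is null-homotopic and $\Sigma$ is parallelizable (Theorem 3.2). This bound applies to each individual system, and it covers DF-SAUNE.
- Up to a reformulation of (1), the Gauss map is the only obstruction for DF-SAUNE (Theorem 4.5).
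- When reformulations are allowed and $n-m\neq3,7$, the number of matrices needed for all systems is $n-m+1$ or $n-m+2$, according to the parity of $\binom n{m-1}$ (Theorem 4.7).

The closest results known to us come from control theory. Brockett's obstruction to feedback stabilization [3] was extended to compact sets of nonzero Euler characteristic by Mansouri [14] and by Kvalheim and Koditschek [11]. Kvalheim [10] gave a general condition on the homotopy class of a stabilizing vector field. Around our $\Sigma$, that class is determined by the Euler characteristic $\chi(\Sigma)$, which vanishes in odd dimensions. We obtain more because residual directions are odd functions of the residual. The conclusion resembles Milnor's observation [16] that a closed hypersurface whose normal map omits a direction is parallelizable.

For the converse we use Gromov's idea of convex integration [6], with a corrugation formula of the type in [19]. See [1] for a related result on transverse maps. Since we need a diffeomorphism of $\mathbb R^n$, we give the construction in full.

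Section 2 reduces the restoration property to a condition on $J$. Section 3 contains the lower bound, and Section 4 shows that it is sharp. Examples are given in Section 5 and conclusions in Section 6.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm, $e_i$ are the canonical vectors and $f=\frac12\|F\|^2$.
- The *Gauss map* sends $x\in\Sigma$ to $T_x\Sigma=\ker J(x)$, in the Grassmannian of $p$-planes of $\mathbb R^n$. $\Sigma$ is *parallelizable* if its tangent bundle is trivial.
- $\mathcal V$ is the space of $n\times m$ matrices of rank $m$, and $\simeq$ denotes homotopy.

## 2 The residual method with a general family of matrices

A *family* is a list $\mathcal E=(E_0,\dots,E_{L-1})$ of $m\times n$ matrices of rank $m$. It is *complete* if the rows of these matrices together span $\mathbb R^n$.

**Algorithm 1.** *Residual method*

Given $x_0$, $M\ge1$, $0<\gamma<1$, $0<\tau_{\min}<\tau_{\max}<1$, $0<\sigma_{\min}<\sigma_{\max}$ and $\eta_k>0$ with $\eta=\sum_k\eta_k<\infty$. Set $k\leftarrow0$.

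**Step 1:** Let $j=k\bmod L$. Choose $\sigma_k$ with $|\sigma_k|\in[\sigma_{\min},\sigma_{\max}]$ and put $d_k=-\sigma_kE_j^TF(x_k)$.

**Step 2:** Let $\bar f_k=\max\{f(x_i):\max(0,k-M+1)\le i\le k\}$ and $\alpha_+=\alpha_-=1$. Test $s_k=\alpha_+d_k$, and then $s_k=-\alpha_-d_k$, in

$$f(x_k+s_k)\le\bar f_k+\eta_k-\gamma\|s_k\|^2.\tag{3}$$

While both fail, multiply each of $\alpha_\pm$ by a factor in $[\tau_{\min},\tau_{\max}]$ and test again.

**Step 3:** Put $x_{k+1}=x_k+s_k$, $k\leftarrow k+1$ and go to Step 1.

DF-SAUNE is the case of spectral coefficients $\sigma_k$ and coordinate blocks $E_j$. Its family is complete, and it has $L=1+\lceil p/m\rceil\le p$.

By (3), the numbers $U_k=\bar f_k+\sum_{i\ge k}\eta_i$ do not increase, and

$$f(x_{k+1})+\gamma\|s_k\|^2\le U_k\le f(x_0)+\eta.\tag{4}$$

From now on $M$, $\gamma$ and the bounds on $\tau$ and $\sigma$ are fixed.

**Definition 2.1.** $\mathcal E$ has the *restoration property* at $\Sigma$ if there exist $N\in\mathbb N$ and $\delta>0$ such that every run with $\operatorname{dist}(x_0,\Sigma)\le\delta$ and $\eta\le\delta f(x_0)$ satisfies $\|F(x_k)\|\le\frac12\|F(x_0)\|$ for some $k\le N$.

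The bound on $\eta$ makes the test (3) effective at the scale of $f(x_0)$. Our results make no claim about runs with larger tolerances.

For $c\in\mathbb R^L$ and $v\in\mathbb R^m$ define

$$D(c)=\sum_jc_jE_j^T,\qquad q_j(x,v)=\langle J(x)^Tv,E_j^Tv\rangle,\qquad h_j(x)=q_j(x,F(x)).$$

We write $q$ and $h$ for the corresponding vectors in $\mathbb R^L$. Note that $h_j$ is the left side of (2). We will show that the restoration property is equivalent to

$$q(x,v)\ne0\quad\text{for all }x\in\Sigma,\ v\in S^{m-1}.\tag{5}$$

**Proposition 2.2.** *Condition (5) implies the restoration property.*

**Proof.** On a compact neighborhood $\Omega$ of $\Sigma$ we have $\max_j|h_j|\ge\mu\|F\|^2$ for some $\mu>0$. Below, $C$ denotes constants independent of $N$, $\delta$ and the run.

Let $\varepsilon=\|F(x_0)\|$ and $\delta\le1$. By (4), $U_k\le\varepsilon^2$ and $\|d_k\|\le C\varepsilon$. Once $N$ is fixed, we may therefore take $\delta$ so small that all the segments searched in the first $N$ iterations lie in $\Omega$. On these segments

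$$\|\nabla f\|\le C\varepsilon,\qquad\|\nabla h_j\|\le C\varepsilon,\qquad\|\nabla^2f\|\le C.$$

Suppose that $\|F(x_k)\|>\varepsilon/2$ for all $k\le N$.

We claim that, for a constant $b>0$, any $L$ consecutive steps among the first $N$ include one of length at least $b\varepsilon$. Let them start at $x_k$. Choose $j$ with $|h_j(x_k)|\ge\mu\varepsilon^2/4$, and let $i\in[k,k+L)$ be the iteration that uses $E_j$. If $s_k,\dots,s_{i-1}$ are shorter than $b\varepsilon$ and $b$ is small, then $|h_j(x_i)|\ge\mu\varepsilon^2/8$. By Taylor's formula, the downhill one of the directions $\pm d_i$ satisfies (3) for all step sizes below a positive constant. Hence the number of reductions in Step 2 is bounded. Since $\|d_i\|\ge\varepsilon/C$, we get $\|s_i\|\ge b\varepsilon$ for small $b$.

Now we use the backward argument of [5]. Let $T=L+M$ and $N=KT$. Some $k\le N-T$ satisfies $U_k-U_{k+T}\le\varepsilon^2/K$. Take $l\in(k+L,k+T]$ with $f(x_l)=\bar f_{k+T}$, and put $a_i=(U_k-f(x_i))/\varepsilon^2$. Then $a_l\le1/K+\delta$. For $k\le i<l$, (4) and the bound on $\nabla f$ give

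$$\|s_i\|\le\varepsilon\sqrt{a_{i+1}/\gamma},\qquad a_i\le a_{i+1}+C\sqrt{a_{i+1}}.$$

If $K$ is large and $\delta$ is small, the steps $s_{l-L},\dots,s_{l-1}$ are all shorter than $b\varepsilon$. This contradicts the claim. □

The next result allows any order of the matrices and any step lengths accepted by (3).

**Proposition 2.3.** *Suppose that $F(x^*)=0$, that $J(x^*)$ has rank $m$, and that $q(x^*,v)=0$ for a unit vector $v$. There exist $b,\theta_0>0$ and points $x(\varepsilon)$, with $\|F(x(\varepsilon))\|=\varepsilon$ and $x(\varepsilon)\to x^*$ as $\varepsilon\to0$, for which the following holds. Let $x_0=x(\varepsilon)$, and let each step $s_k$ be a multiple of some $E_j^TF(x_k)$ that satisfies (3). If $\theta=\varepsilon+\eta/\varepsilon^2\le\theta_0$, then*

$$\|F(x_k)\|>\varepsilon/2\quad\text{for all }k\le b\log(1/\theta).$$

**Proof.** The implicit function theorem gives $x(\varepsilon)=x^*+O(\varepsilon)$ with $F(x(\varepsilon))=\varepsilon v$. Thus $h(x_0)=O(\varepsilon^3)$. By (4), every step has length $O(\varepsilon)$. Put

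$$r_k=\varepsilon\theta^{1/2}+\sum_{i<k}\|s_i\|,$$

so that $r_k\ge\varepsilon^2$ and $r_k^2\ge\eta$.

Assume that $r_k\le\varepsilon\theta^{1/4}$, and let $i\le k$. For small $\theta_0$ we have $\varepsilon/2<\|F(x_i)\|<2\varepsilon$ and $\|h(x_i)\|\le C\varepsilon r_i$. Since the $E_j$ have rank $m$, it follows that $|\langle\nabla f(x_i),s_i\rangle|\le Cr_i\|s_i\|$. Therefore

$$\begin{aligned}f(x_{i+1})&\ge f(x_i)+\langle F(x_i),F(x_{i+1})-F(x_i)\rangle\\&\ge f(x_i)-Cr_i\|s_i\|-\tfrac\gamma2\|s_i\|^2,\end{aligned}$$

because the Taylor remainder is $O(\varepsilon\|s_i\|^2)$.

Summing over $i<k$ gives $f(x_0)-f(x_k)\le Cr_k^2$. The case $i=k$, together with (4), then yields

$$\tfrac\gamma2\|s_k\|^2\le\eta+Cr_k^2+Cr_k\|s_k\|.$$

So $r_{k+1}\le C_1r_k$, with $C_1>1$ independent of $k$, $\varepsilon$ and $\eta$. By induction, $r_k\le\varepsilon\theta^{1/4}$ as long as $C_1^k\le\theta^{-1/4}$. □

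**Corollary 2.4.** *$\mathcal E$ has the restoration property at $\Sigma$ if and only if (5) holds.*

## 3 A lower bound on the number of directions

In this section we show that (5) restricts the topology of $\Sigma$. Let $\mathcal X$ be the space of continuous odd maps $S^{m-1}\to\mathbb R^n\setminus\{0\}$. It contains $\mathcal V$ as the set of linear maps. The following result is usually stated for orthonormal frames and maps into $S^{n-1}$, which form deformation retracts of these two spaces.

**Lemma 3.1 (Haefliger and Hirsch [7]).** *The inclusion $\mathcal V\subset\mathcal X$ induces an isomorphism on $\pi_i$ for $i<2p-1$, and a surjection for $i=2p-1$.*

Consequently, two maps from a finite complex of dimension less than $2p-1$ into $\mathcal V$ are homotopic in $\mathcal V$ whenever they are homotopic in $\mathcal X$.

**Theorem 3.2.** *If a family of $L\le n-m$ matrices has the restoration property at $\Sigma$, then the Gauss map of $\Sigma$ is null-homotopic. In particular, $\Sigma$ is parallelizable.*

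**Proof.** By Corollary 2.4, (5) holds. For $x\in\Sigma$ and $v\in S^{m-1}$ define

$$X(x,v)=D\!\left(\frac{q(x,v)}{\|q(x,v)\|}\right)v.\tag{6}$$

Since $q$ is even in $v$, $X$ is odd in $v$. Moreover,

$$\langle J(x)^Tv,X(x,v)\rangle=\|q(x,v)\|>0.$$

Hence the segment from $J(x)^Tv$ to $X(x,v)$ avoids zero, and

$$J^T\simeq X\quad\text{as maps }\Sigma\to\mathcal X.\tag{7}$$

So far we have not used the bound on $L$.

The triples $(A,c,v)\in\mathbb R^{n\times m}\times\mathbb R^L\times S^{m-1}$ with $Av=D(c)v$ form a manifold of dimension

$$nm+L+(m-1)-n<nm.$$

Its projection to $\mathbb R^{n\times m}$ has measure zero. Take $A$ outside this projection. Then $Av\ne D(c)v$ for all $c$ and all unit $v$. In particular $A\in\mathcal V$, and the segment from $X(x,v)$ to $Av$ avoids zero.

Thus $J^T$ is homotopic in $\mathcal X$ to the constant $A$. Since $p<2p-1$, Lemma 3.1 gives such a homotopy in $\mathcal V$. Taking orthogonal complements of the ranges, we obtain a homotopy from the Gauss map to a constant. The tangent bundle is the pullback of the tautological bundle by the Gauss map, so it is trivial. □

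**Corollary 3.3.** *If $\Sigma$ is not parallelizable, then DF-SAUNE lacks the restoration property, and so does every family of at most $n-m$ matrices. For each such family there is $b>0$ such that, for every small $\varepsilon$, some starting point near $\Sigma$ with residual $\varepsilon$ requires more than $b\log(1/\varepsilon)$ iterations to halve it whenever $\eta\le\varepsilon^3$.*

**Proof.** Condition (5) fails, so Proposition 2.3 applies with $\theta\le2\varepsilon$. □

**Remark 3.4.** For a given system, almost every family of $n$ matrices satisfies (5). Indeed, $q(x,v)=0$ imposes $L$ independent linear conditions on $\mathcal E$, while $(x,v)$ varies in a manifold of dimension $n-1$. So, for every nonparallelizable $\Sigma$, the least possible $L$ lies between $n-m+1$ and $n$.

**Remark 3.5.** If $\chi(\Sigma)\ne0$ and $L\le p$, the Poincaré–Hopf argument of [3, 11] also gives nonsolutions, arbitrarily near $\Sigma$, that satisfy (2) for every $j$.

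To see this, take $\varepsilon$ small. The component of $\{\|F\|\le\varepsilon\}$ containing $\Sigma$ is then a product of $\Sigma$ and a disk. If $h\ne0$ on its boundary, the field $D(h(x))F(x)$ points outward there. Its direction has degree $\chi(\Sigma)$, so it covers $S^{n-1}$. This is impossible, because the cone $\{D(c)v\}$ has dimension at most $L+m-1<n$.

## 4 Sharpness of the lower bound

A *reformulation* of $F$ at $\Sigma$ is a map

$$\tilde F=(PF)\circ\Psi^{-1},$$

where $\Psi$ is a diffeomorphism of $\mathbb R^n$ and $P:\mathbb R^n\to\mathbb R^{m\times m}$ is smooth and nonsingular on $\Sigma$. Near $\Psi(\Sigma)$, the system $\tilde F=0$ is equivalent to (1). The restoration property for $\tilde F$ always refers to the component $\Psi(\Sigma)$.

Our plan is to rotate the tangent planes of $\Sigma$ into a favorable position, and to write the rotation as a product of shears. We then replace each shear by the derivative of a diffeomorphism.

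In the next three lemmas $\mathcal E$ is complete. We call $\zeta\in\mathbb R^n$ *admissible* if $E_0\zeta,\dots,E_{L-1}\zeta$ span a space of dimension at least two.

**Lemma 4.1.** *The admissible vectors form a nonempty open set. If $\zeta$ is admissible, and $D(c)^Tz$ and $D(c)^T\zeta$ are linearly dependent for every $c$, then $z$ is a multiple of $\zeta$.*

**Proof.** Let $Y,Z$ be matrices with $\operatorname{rank}Z\ge2$ such that $Yc$ and $Zc$ are dependent for every $c$. We first show that $Y$ is a multiple of $Z$. Write $Yc=\lambda(c)Zc$ when $Zc\ne0$. If $Zc$ and $Zc'$ are independent, considering $c+c'$ gives $\lambda(c)=\lambda(c')$. If they are dependent, we compare both with a third vector. So $\lambda$ is constant on a dense set, and $Y=\lambda Z$.

If no vector were admissible, this fact would make every $E_j$ a multiple of $E_0$, contrary to completeness. Openness is clear.

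For the last statement, let $Y$ and $Z$ have columns $E_jz$ and $E_j\zeta$. Then $E_j(z-\lambda\zeta)=0$ for all $j$, and completeness gives $z=\lambda\zeta$. □

**Lemma 4.2.** *Let $G^t:\Sigma\to SL(n)$, $0\le t\le1$, be a smooth homotopy with $G^0=I$. There are smooth maps $G_0=I,G_1,\dots,G_K=G^1$ such that*

$$G_i(x)=G_{i-1}(x)\big(I+\lambda_i(x)a_i\xi_i^T\big).$$

*Here $a_i\perp\xi_i$ are constant vectors, $\lambda_i$ is a smooth real function, and $G_{i-1}(x)^{-T}\xi_i$ is admissible on the support of $\lambda_i$.*

**Proof.** Fix $H\in SL(n)$, and consider the matrices $a\xi^T$ with $a\perp\xi$ and $H^{-T}\xi$ admissible. A matrix orthogonal to all of them has an open set of eigenvectors, so it is scalar. Hence they span the matrices of trace zero. Choose a basis $a_l\xi_l^T$ among them.

The map $\lambda\mapsto\prod_l(I+\lambda_la_l\xi_l^T)$ is a diffeomorphism from a neighborhood of zero onto a neighborhood of $I$ in $SL(n)$. Thus $H$ has a neighborhood $\mathcal O$ in which any two matrices satisfy

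$$H''=H'\prod_l(I+\lambda_la_l\xi_l^T),\tag{8}$$

where $\lambda$ is smooth in $(H',H'')$ and vanishes when $H'=H''$. If $\mathcal O$ is small, all the partial products in (8) are close to $H$. Their inverse transposes then send each $\xi_l$ to an admissible vector. Finitely many such neighborhoods cover the compact image of the homotopy.

Take a smooth partition of unity $\phi_1,\dots,\phi_r$ on $\Sigma$ and an integer $k$. The maps

$$x\mapsto G^{(i+\phi_1(x)+\dots+\phi_l(x))/k}(x),\qquad0\le i<k,\quad0\le l\le r,$$

lead from $I$ to $G^1$. Two consecutive maps agree outside the support of one $\phi_l$. If the supports are small and $k$ is large, then near that support both maps take values in a single $\mathcal O$. Apply (8) there and extend the coefficients by zero. □

Let $G:\Sigma\to SL(n)$ and $c:\Sigma\to\mathbb R^L$ be smooth, and let $\Psi$ be a diffeomorphism of $\mathbb R^n$. We call $(G,\Psi,c)$ *transversal* if

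$$G(x)\Psi'(x)T_x\Sigma+\operatorname{range}D(c(x))=\mathbb R^n\quad\text{for all }x\in\Sigma.$$

**Lemma 4.3.** *With the maps of Lemma 4.2, if $(G_i,\Psi,c)$ is transversal, then so is $(G_{i-1},\hat\Psi,\hat c)$ for some $\hat\Psi$ and $\hat c$.*

**Proof.** Write

$$\xi=\xi_i,\qquad\zeta=G_{i-1}^{-T}\xi,\qquad\bar u=\lambda_iG_{i-1}a_i.$$

Then $G_i=G_{i-1}+\bar u\xi^T$ and $\bar u\perp\zeta$.

Choose a smooth $1$-periodic curve $\omega$ in $\mathbb R^L$ on which no nonzero polynomial of degree at most two vanishes identically. It suffices that $\omega$ pass through a poised set for quadratic interpolation. Put $c(x,t)=c(x)+\rho\,\omega(t)$.

Let the columns of $Y(x)$ be the images under $\Psi'(x)$ of an orthonormal basis of $T_x\Sigma$. For small $\rho>0$, compactness gives

$$\big|\det\big[\,G_i(x)Y(x)\ \big|\ D(c(x,t))\,\big]\big|\ge\beta>0\quad\text{for all }x,t.\tag{9}$$

The left side does not depend on the choice of basis.

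We first construct a periodic function $u(x,t)$ with mean $\bar u(x)$ and

$$u(x,t)\in\operatorname{range}D(c(x,t))\cap\zeta(x)^\perp.\tag{10}$$

With $D=D(c(x,t))$ and $w=D^T\zeta(x)$, set

$$R(x,t)=D\big(\|w\|^2I-ww^T\big)D^T,\qquad Q(x)=\int_0^1R(x,t)\,dt.$$

These matrices are positive semidefinite and annihilate $\zeta$.

Suppose that $z^TQz=0$. By the equality case of the Cauchy–Schwarz inequality, $D^Tz$ and $D^T\zeta$ are dependent for all $t$. The $2\times2$ minors expressing this are quadratic in $c$, so by the choice of $\omega$ they vanish for every $c$. By Lemma 4.1, $\ker Q=\mathbb R\zeta$ wherever $\zeta$ is admissible. On this open set define

$$u=R\,(Q+\zeta\zeta^T)^{-1}\bar u,$$

and put $u=0$ elsewhere. The open set contains the support of $\bar u$, so $u$ is smooth. It satisfies (10), and its mean is $\bar u$ because $\bar u\perp\zeta$.

Next, define on $\Psi(\Sigma)\times\mathbb R$ the function

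$$\Gamma(\Psi(x),t)=G_{i-1}(x)^{-1}\int_0^t\big(\bar u(x)-u(x,s)\big)\,ds.$$

It is $1$-periodic in $t$ and takes values in $\xi^\perp$. Using a tubular neighborhood and a cutoff, extend it to $\mathbb R^n\times\mathbb R$, keeping both properties and with compact support in the first variable. For large $\nu$ let

$$\psi(y)=y+\nu^{-1}\Gamma(y,\nu\xi^Ty).$$

Uniformly in $y$,

$$\psi'=I+(\partial_t\Gamma)\xi^T+O(1/\nu),\qquad\det\psi'=1+O(1/\nu).$$

So $\psi$ is a local diffeomorphism equal to the identity outside a compact set. Being proper, it is a diffeomorphism of $\mathbb R^n$.

Put $t(x)=\nu\xi^T\Psi(x)$, $\hat\Psi=\psi\circ\Psi$ and $\hat c(x)=c(x,t(x))$. Then

$$G_{i-1}(x)\psi'(\Psi(x))=G_i(x)-u(x,t(x))\xi^T+O(1/\nu).$$

By (10), replacing $G_i$ by $G_i-u\xi^T$ does not change the determinant in (9). Hence the new triple is transversal for large $\nu$. □

**Proposition 4.4.** *Let $\mathcal E$ be complete, and let $c:\Sigma\to\mathbb R^L$ be continuous with $D(c(x))\in\mathcal V$. If the Gauss map is homotopic to $x\mapsto(\operatorname{range}D(c(x)))^\perp$, then $\mathcal E$ has the restoration property for some reformulation of $F$.*

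**Proof.** We may take $c$ and the homotopy to be smooth. Let $\Pi^t(x)$ be the orthogonal projectors onto the planes of the homotopy, and solve

$$\dot G^t=(\dot\Pi^t\Pi^t-\Pi^t\dot\Pi^t)G^t,\qquad G^0=I.$$

Then $G^t(x)\in SO(n)$ and $G^t\Pi^0=\Pi^tG^t$. Thus $(G^1,\mathrm{id},c)$ is transversal. Lemma 4.2 and $K$ applications of Lemma 4.3 produce a transversal triple $(I,\Psi,\hat c)$.

The kernel of $J(x)\Psi'(x)^{-1}$ is $\Psi'(x)T_x\Sigma$. We can therefore define

$$P(x)=\big(J(x)\Psi'(x)^{-1}D(\hat c(x))\big)^{-1}$$

on $\Sigma$, and extend it smoothly to $\mathbb R^n$. The Jacobian of the reformulation satisfies $\tilde J(\Psi(x))D(\hat c(x))=I$. So the corresponding vector $\tilde q$ satisfies

$$\langle\hat c(x),\tilde q(\Psi(x),v)\rangle=\|v\|^2,$$

and (5) holds for $\tilde F$. □

**Theorem 4.5.** *Let $\mathcal E$ be a complete family with $L\le n-m$, for instance that of DF-SAUNE. It has the restoration property for some reformulation of $F$ if and only if the Gauss map of $\Sigma$ is null-homotopic. When $n<2m$, this happens if and only if $\Sigma$ is parallelizable.*

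**Proof.** Sufficiency is Proposition 4.4 with $c$ constant.

For necessity, Theorem 3.2 shows that $x\mapsto\Psi'(x)T_x\Sigma$ is null-homotopic. The homotopy $\Psi'(tx)T_x\Sigma$ joins this map to the Gauss map of $\Sigma$ followed by a fixed linear isomorphism. So the Gauss map is null-homotopic too.

Finally, a parallelization lifts the Gauss map to the space of $p$-frames of $\mathbb R^n$, which is $(m-1)$-connected. When $p<m$, the lift is null-homotopic. □

### 4.1 Analysis of the case $L>n-m$

We now find the number of matrices at which the obstruction disappears. Define $\iota:S^p\to\mathcal V$ by

$$\iota(y)=\begin{pmatrix}y&0\\0&I_{m-1}\end{pmatrix}.$$

We use the following classical facts [18, §25]. The space $\mathcal V$ is $(p-1)$-connected. The group $\pi_p(\mathcal V)$ is generated by $\iota$, and it is $\mathbb Z$ for even $p$ and $\mathbb Z_2$ for odd $p$. Also, $\iota$ is the fiber inclusion of the projection from orthonormal $m$-frames to $(m-1)$-frames, whose base is $p$-connected. Therefore

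$$J^T\simeq\iota\circ y\quad\text{in }\mathcal V,\ \text{ for some }y:\Sigma\to S^p.\tag{11}$$

We need a mod 2 invariant of maps $X:B\to\mathcal X$, where $B$ is a closed $p$-manifold. Join $X$ to a constant $A\in\mathcal V$ by a generic homotopy

$$[0,1]\times B\times S^{m-1}\to\mathbb R^n$$

that is odd in $v$ and is allowed to vanish. Let $\kappa(X)$ be the number of pairs $(t,x,\pm v)$ of zeros, modulo 2.

This is the relative mod 2 Euler number of $n$ copies of the tautological line bundle over the $n$-manifold $[0,1]\times B\times\mathbb{RP}^{m-1}$. Hence it depends only on the homotopy class of $X$. Pulling $X$ back by a map $B'\times\mathbb{RP}^{m-1}\to B\times\mathbb{RP}^{m-1}$ that preserves the second coordinate multiplies $\kappa$ by the mod 2 degree of that map.

The linear homotopy from $\iota$ to $\iota(e_1)$ has the single nondegenerate pair of zeros $(\frac12,-e_1,\pm e_1)$. So $\kappa(\iota\circ y)=\deg y\bmod2$.

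Call a family of $p+1$ matrices *nonsingular* if $D(c)\in\mathcal V$ for all $c\in S^p$. These families form an open set. This set is dense, since $D(c)v=0$ imposes $n$ conditions and $\dim(S^p\times S^{m-1})=n-1$.

The parity count in the next lemma is in the tradition of Hopf's work on bilinear maps [9]. The last part of its proof is a wall-crossing argument, as in [17].

**Lemma 4.6.** *Every nonsingular family satisfies $\kappa(D|_{S^p})\equiv\binom n{m-1}\pmod2$. If this number is odd, there is a complete nonsingular family for which $D|_{S^p}$ generates $\pi_p(\mathcal V)$.*

**Proof.** After a small perturbation, $\mathcal E$ and $A$ are generic. Consider the $n$ bilinear equations

$$D(z)v+z_*Av=0,\qquad([z:z_*],[v])\in\mathbb P^{p+1}\times\mathbb P^{m-1}.$$

By the multihomogeneous Bézout theorem they have $\binom n{m-1}$ complex solutions, all simple. The nonreal solutions occur in conjugate pairs.

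A real solution has $z\ne0$ and $z_*\ne0$. The substitution $z/z_*=(1-t)c/t$, with $c\in S^p$ and $0<t<1$, identifies the real solutions with the pairs of zeros of $(1-t)D(c)v+tAv$. This proves the congruence.

Suppose that $\binom n{m-1}$ is odd. If $p$ is odd, then $D|_{S^p}$ is the nonzero element of $\mathbb Z_2$. If $p$ is even, its class is an odd integer, which changes sign when $E_0$ is replaced by $-E_0$. Join these two families by a generic smooth path, with associated maps $D^t$.

The matrices of rank $m-1$ form a submanifold of codimension $p+1$, and those of lower rank have codimension at least $2p+4$. So $(t,c)\mapsto D^t(c)$ leaves $\mathcal V$ at finitely many points of $[0,1]\times S^p$, where it meets that submanifold transversally. Each point changes the class by $\pm1$, because a small normal sphere is, up to changes of bases, the generator $\iota$.

The families that lose rank at two nonproportional vectors $c$ form a semialgebraic set of codimension at least $2(p+1)-2p=2$. The path avoids this set. At each crossing only one pair $\pm c$ is therefore involved, and the class changes by $0$ or $\pm2$. Since the class is odd and changes sign along the path, it takes the value $\pm1$.

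In both cases, a further small perturbation makes the family complete. □

**Theorem 4.7.** *Let $L^*=n-m+1$ if $\binom n{m-1}$ is odd, and $L^*=n-m+2$ otherwise.*

*(a) There is a family of $L^*$ matrices, depending only on $m$ and $n$, that has the restoration property for some reformulation of each pair $(F,\Sigma)$.*

*(b) If $\Sigma$ is diffeomorphic to $S^p$ and $p\ne3,7$, then no family of fewer than $L^*$ matrices has the restoration property, either for $F$ or for any reformulation of $F$.*

**Proof.** (a) By Proposition 4.4 and (11), it suffices to find a complete family and a map $c:S^p\to\mathbb R^{L^*}$ with $D\circ c\simeq\iota$ in $\mathcal V$.

If $\binom n{m-1}$ is odd, use the family of Lemma 4.6 and let $c$ be the identity or a reflection. Otherwise take

$$E_0^T=\iota(-e_1),\qquad E_j^T=\iota(e_j),\quad j=1,\dots,p+1.$$

This family is complete. If $c(y)$ is the vector of barycentric coordinates of $y$ with respect to $-e_1,e_1,\dots,e_{p+1}$, then $D(c(y))=\iota(y)$.

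(b) A reformulation again has a sphere as its component, so it is enough to consider $F$. By the theorem of Bott–Milnor and Kervaire [2], the only parallelizable spheres of positive dimension are $S^1$, $S^3$ and $S^7$. Thus Theorem 3.2 excludes $L\le p$.

Next we show that $\kappa(J^T)=1$. Taking orthogonal complements in (11) gives $T\Sigma\cong y^*TS^p$. For even $p$, comparison of Euler numbers gives $\deg y=\pm1$. For odd $p$, an even degree would make $\iota\circ y$ null-homotopic, and $\Sigma$ would be parallelizable. So $\deg y$ is odd in both cases.

Suppose now that a family of $p+1$ matrices satisfies (5). This condition is open, so we may assume that the family is nonsingular. The map $X$ in (6) is the pullback of $D|_{S^p}$ by

$$(x,[v])\mapsto\big(q(x,v)/\|q(x,v)\|,[v]\big).$$

By (7), $\kappa(X)=1$, and therefore $\kappa(D|_{S^p})=1$. By Lemma 4.6, $\binom n{m-1}$ is odd, that is, $L^*=p+1$. □

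## 5 Examples

**Spheres.** Let $F(y,z)=(\|y\|^2-1,z)$, with $y\in\mathbb R^{p+1}$ and $z\in\mathbb R^{m-1}$. Then $\Sigma=S^p$, so the situation of Theorem 4.7(b) occurs for all $m,p\ge2$ with $p\ne3,7$. For $m=150$ and $n=300$, a size used in [4], DF-SAUNE has 2 matrices. This system requires 152, even after reformulation.

**Unit vectors.** Let $F_i=\|y_i\|^2-1$, with $y_1,\dots,y_m\in\mathbb R^3$. Then $\chi(\Sigma)=2^m$, so $\Sigma$ is not parallelizable. DF-SAUNE has 3 matrices, and at least $2m+1$ are needed.

**Tubes.** Let $\Sigma\cong S^1\times S^{p-1}$ be the boundary of a thin tube around a circle in $\mathbb R^{p+1}\times\{0\}$. It is given by one regular equation in $y$, together with $z=0$. Its unit normal in $\mathbb R^{p+1}$ has degree $\chi(S^1)=0$, so its Gauss map is null-homotopic. By Theorem 4.5, for all $m,p\ge2$ there are systems on which DF-SAUNE does have the restoration property at a compact component.

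**Problem 19 of [4].** The failure reported in [4] occurs on the constraints of Problem 81 of [8]:

$$F(x)=\big(\|x\|^2-10,\ \ x_2x_3-5x_4x_5,\ \ x_1^3+x_2^3+1\big).$$

By the intermediate value theorem there is a solution $x^*$ with $x_3^*=x_4^*=x_5^*=0$. It has $x_1^*x_2^*(x_1^*-x_2^*)\ne0$, so $J(x^*)$ has rank 3. For $v=e_2$,

$$J(x^*)^Tv=x_2^*e_3,\qquad E_0^Tv=e_2,\qquad E_1^Tv=e_5.$$

Hence $q(x^*,v)=0$, whatever third row is used to complete $E_1$. By Proposition 2.3, no completion gives a uniform iteration bound near $x^*$. This follows by direct computation, without Theorem 3.2, and we do not claim that the run in [4] stalled near this point.

## 6 Conclusions

Near a regular solution of a square system, one fixed matrix turns the residual into a descent direction. Near a compact regular solution manifold that is not parallelizable, the number of matrices must exceed the dimension of the manifold. Thus, for $m\ge2$ and $n-m\ge2$, no choice of the $\lceil n/m\rceil$ matrices of DF-SAUNE gives the restoration property on such a manifold. Up to reformulation, we have identified the obstruction exactly and, for $n-m\ne3,7$, the number of matrices that removes it.

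The lower bounds concern uniform iteration counts under small tolerances, and they do not assert that individual runs diverge. The reformulations use knowledge of $\Sigma$, so they establish sharpness without providing a practical preconditioner. To escape the bound with few directions, a method has to leave the class studied here, for instance by updating the matrices $E_j$ as the iterates move.
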